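\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the minimax bounds for randomly shifted Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bigot, Gadat, Klein and Marteau showed that, up to a logarithmic factor, the minimax rate for recovering a periodic intensity from $n$ randomly shifted Poisson trajectories is the deconvolution rate $n^{-2s/(2s+2\nu+1)}$. Here $s$ is the Besov smoothness of the intensity and $\nu$ is the degree of ill-posedness of the shift density. We give short elementary proofs of both halves of this result. The lower bound follows from conditioning on the number of points of one trajectory and telescoping a product. It holds for every $n$ and every $s\geq\nu$, whereas the original proof requires $s>2\nu+1$. The upper bound, for the same adaptive estimator, follows from a single exponential moment.
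\end{abstract}

\section{Introduction}

Counts recorded on different individuals often follow a common profile, but with an origin that varies from one record to the next. Motivated by genomic data, Bigot, Gadat, Klein and Marteau \cite{BGKM} modeled this situation by Poisson processes with randomly translated intensities, and proved that recovering the profile is as hard as a deconvolution. The purpose of this paper is to simplify their proof.

The model is as follows. Let $\T=\R/\Z$, equipped with the Lebesgue measure, and let $\tau_1,\dots,\tau_n$ be unobserved i.i.d.\ shifts with known density $g$ on $\T$. Given the shifts, the observations $N^1,\dots,N^n$ are independent Poisson processes on $\T$, and $N^i$ has intensity $\lambda(\cdot-\tau_i)$. The unknown function $\lambda$ lies in $\Lambda_0=\{\lambda\in L^2(\T):\lambda\geq0\}$. An estimator $\hat\lambda_n$ is any measurable function of the observations with values in $L^2(\T)$, and its risk is
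$$
\mathcal R(\hat\lambda_n,\lambda)=\E\|\hat\lambda_n-\lambda\|_2^2 .
$$

Two theorems on Besov balls are proved in \cite{BGKM}: an adaptive upper bound (Theorem~3.1) and a minimax lower bound (Theorem~4.1). We keep these numbers, and all comparisons refer to the arXiv version of that paper. The lower bound is the harder part, because the law of a trajectory is a mixture over the shift. One cannot remove the mixture by revealing the shift, since this also removes the ill-posedness. The proof in \cite{BGKM}, which is the only one we know, writes a ratio of two mixed likelihoods of the whole sample. It then expands a logarithm, an exponential and a second logarithm, and controls the resulting terms in probability.

Several related models have been studied. Shifted curves in Gaussian white noise are treated in \cite{BG}. Kroll \cite{Kroll} uses Assouad's method and Hellinger affinities when each point receives its own independent shift; the observations then remain Poisson and no mixture occurs. Mastrilli \cite{Mastrilli} bounds the $\chi^2$ divergence between a Cox process and a homogeneous Poisson process. Closest in spirit to our argument is the work on Gaussian multi-reference alignment \cite{BRW,DFZ}, where the divergence between two mixtures over shifts is controlled by differences of moment tensors. The idea of treating the first moment exactly and the higher ones crudely is familiar from that literature.

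We keep the wavelet cube of \cite{BGKM}, up to an additive constant, and replace the whole analysis of the likelihood ratio by one deterministic inequality, Lemma~\ref{lem:hellinger}. Given that a trajectory has $r$ points, their joint density is an average of products of $r$ factors close to $1$. If the intensity is perturbed by $h$, telescoping these products gives the convolution $g\star h$, plus a remainder that is still proportional to the size of $h$. This remainder is small enough as soon as $s\geq\nu$. For the upper bound, we use the classical comparison of hard thresholding with an ideal risk \cite{DJ,DJKP}. One exponential moment, which handles the shifts and the Poisson noise together, replaces the Rosenthal, Bernstein and Bennett inequalities used in \cite{BGKM}. No lemma of \cite{BGKM} is needed. We rely only on textbook facts about Poisson processes, Meyer wavelets and the Hellinger distance, which are recalled below.

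Section~\ref{sec:linear} sets up the inverse problem. Section~\ref{sec:upper} introduces the wavelets and proves the upper bound. Section~\ref{sec:lower} proves the lower bound, and can be read directly after Section~\ref{sec:meyer}.

\section{Inverse problem formulation}\label{sec:linear}

Write $e_\ell(x)=e^{2\pi i\ell x}$, $c_\ell(u)=\int u\,e_{-\ell}$ and $\gamma_\ell=c_\ell(g)$. If $\tau$ has density $g$, then $\E\,u(x-\tau)=g\star u(x)$.

\begin{ass}\label{ass:g}
There are $\nu>0$ and $0<c_g\leq C_g$ such that $c_g|\ell|^{-\nu}\leq|\gamma_\ell|\leq C_g|\ell|^{-\nu}$ for every $\ell\neq0$.
\end{ass}

\begin{ass}\label{ass:bounded}
The density $g$ is bounded on $\T$.
\end{ass}

In \cite{BGKM} the shifts are real, with a density that is $O((1+|x|^\alpha)^{-1})$ for some $\alpha>1$. Only their values modulo $1$ matter, and this decay condition implies Assumption~\ref{ass:bounded}. Throughout, $\gamma_\ell$ and $\|g\|_\infty$ refer to the density modulo $1$. This reading is also required in \cite{BGKM}, where $\gamma_\ell$ is an integral over $[0,1]$ and the inequality $g\star\lambda\leq\|g\|_\infty\|\lambda\|_1$ is used.

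We recall two facts about a Poisson process $N$ with integrable intensity $\mu$ \cite[Chapters 2 and 3]{Kingman}. First, the number of points is Poisson with mean $\int\mu$, and given this number the points may be taken i.i.d.\ with density $\mu/\int\mu$. Second, for a bounded real function $u$, the variable $\int u\,dN$ has mean $\int u\mu$ and variance $\int u^2\mu$, and
\begin{equation}\label{eq:campbell}
\E\exp\Big(\int u\,dN\Big)=\exp\Big(\int(e^u-1)\mu\Big).
\end{equation}

For a real trigonometric polynomial $u$, define the real function $\tilde u=\sum_\ell\gamma_{-\ell}^{-1}c_\ell(u)e_\ell$ and the statistic
$$
L_n(u)=\frac1n\sum_{i=1}^n\int\tilde u\,dN^i .
$$
Since $\E\,\tilde u(x+\tau)=u(x)$, conditioning on the shifts gives
\begin{equation}\label{eq:linear}
\E L_n(u)=\int u\lambda,\qquad
\operatorname{Var}L_n(u)\leq\frac1n\,\E\Big(\int\tilde u\,dN^1\Big)^2
\leq\frac{\|\lambda\|_\infty+\|\lambda\|_2^2}{n}\,\|\tilde u\|_2^2 .
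\end{equation}

\section{Adaptive estimation in Besov spaces}\label{sec:upper}

\subsection{Meyer wavelets}\label{sec:meyer}

Let $\phi_{j,k}$ and $\psi_{j,k}$, for $j\geq0$ and $0\leq k<2^j$, be the real periodized Meyer scaling functions and wavelets \cite{Meyer,JKPR}. For every $j_0$, the $\phi_{j_0,k}$ and the $\psi_{j,k}$ with $j\geq j_0$ form an orthonormal basis of $L^2(\T)$, and $\phi_{0,0}=1$. The frequencies of $\phi_{j,k}$ satisfy $|\ell|\leq2^j$, and those of $\psi_{j,k}$ lie in
$$
\Omega_j=\{\ell\in\Z:\ 2^j/3\leq|\ell|\leq2^{j+2}/3\}.
$$
Moreover, for a constant $c_\psi$,
\begin{equation}\label{eq:meyer}
|c_\ell(\psi_{j,k})|\leq2^{-j/2},\qquad \sup_x\sum_k|\psi_{j,k}(x)|\leq c_\psi2^{j/2}.
\end{equation}

Put $\beta_{j,k}=\int\lambda\psi_{j,k}$. For $s,A>0$ and $1\leq p,q\leq\infty$, the Besov ball $B^s_{p,q}(A)$ consists of the functions $\lambda\in L^2(\T)$ such that
\begin{equation}\label{eq:besov}
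\Big|\int\lambda\Big|+\Big\|\Big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\Big)_{j\geq0}\Big\|_{\ell^q}\leq A .
\end{equation}
Starting from another fixed coarse level gives an equivalent norm. This choice is immaterial, since both theorems hold for every $A$.

\subsection{Hard thresholding estimation}

We recall the estimator of \cite{BGKM}. Fix $\gamma\geq2$ and $\delta>0$, write $\eta=(\log n)/n$, and let $\bar K$ be the average number of points of $N^1,\dots,N^n$. Set
$$
\sigma_j^2=2^{-j}\sum_{\ell\in\Omega_j}|\gamma_\ell|^{-2},\qquad
\epsilon_j=2^{-j/2}\sum_{\ell\in\Omega_j}|\gamma_\ell|^{-1},\qquad
\tilde K=\bar K+\tfrac43\gamma\eta+\sqrt{2\gamma\eta\bar K+\tfrac53\gamma^2\eta^2},
$$
and define the random thresholds
$$
\hat s_j=4\Big(\sigma_j\sqrt{2\gamma\eta\,(\|g\|_\infty\tilde K+\delta)}+\tfrac13\gamma\eta\,\epsilon_j\Big).
$$
Let $j_0$ and $j_1$ be the largest integers with $2^{j_0}\leq\log n$ and $2^{j_1(2\nu+1)}\eta\leq1$. With $\hat\beta_{j,k}=L_n(\psi_{j,k})$, the estimator is
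$$
\hat\lambda_n^h=\sum_kL_n(\phi_{j_0,k})\,\phi_{j_0,k}
+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}\ind_{\{|\hat\beta_{j,k}|\geq\hat s_j\}}\psi_{j,k}.
$$
It does not depend on $s,p,q$ or $A$.

\begin{theo}\label{th:upper}
Let Assumptions~\ref{ass:g} and~\ref{ass:bounded} hold, and let $1\leq p,q\leq\infty$ and $A>0$. Put $p'=\min(p,2)$ and $s^*=s+1/2-1/p'$. If $s>1/p'$ and $p's^*>\nu(2-p')$, then, as $n\to\infty$,
$$
\sup_{\lambda\in B^s_{p,q}(A)\cap\Lambda_0}\mathcal R(\hat\lambda_n^h,\lambda)
=O\bigg(\Big(\frac{\log n}{n}\Big)^{\frac{2s}{2s+2\nu+1}}\bigg).
$$
\end{theo}

The second condition is written $ps^*>\nu(2-p)$ in \cite{BGKM}. The two forms agree for $p\leq2$, and both are automatic for $p>2$.

\subsection{Proof of the upper bound}

In this subsection $n$ is large. Neither the meaning of ``large'' nor the constants $C$ depend on $j$, $k$ or $\lambda\in B^s_{p,q}(A)\cap\Lambda_0$, and $C$ does not depend on $n$. By \eqref{eq:besov}, and H\"older's inequality when $p>2$,
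\begin{equation}\label{eq:decay}
\|\beta_{j,\cdot}\|_{\ell^2}\leq\|\beta_{j,\cdot}\|_{\ell^{p'}}\leq A2^{-js^*}.
\end{equation}
As $s^*>1/2$, it follows from \eqref{eq:meyer} that $\|\lambda\|_\infty\leq C$. From \eqref{eq:meyer}, Assumption~\ref{ass:g} and the Cauchy--Schwarz inequality we also get
\begin{equation}\label{eq:norms}
\|\tilde\psi_{j,k}\|_2\leq\sigma_j\leq C2^{j\nu},\qquad
\|\tilde\psi_{j,k}\|_\infty\leq\epsilon_j\leq C2^{j/2}\sigma_j .
\end{equation}
Note that $j_0\to\infty$, and that $2^{j_1}\eta\to0$ because $\nu>0$. Normalize the errors by setting
$$
v=\|g\|_\infty\|\lambda\|_1+\delta\in[\delta,C],\qquad
w_j=\sigma_j\sqrt{v\eta},\qquad
Z_{j,k}=(\hat\beta_{j,k}-\beta_{j,k})/w_j .
$$
Proposition~\ref{prop:mgf} below states that $\E\,n^{|Z_{j,k}|}\leq2n$ for $j_0\leq j\leq j_1$. Since $z^2n^{-z}$ decreases on $[2,\infty)$ when $n\geq3$, this gives
\begin{equation}\label{eq:tail}
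4\,\PP(|Z_{j,k}|>2)\leq\E\big[Z_{j,k}^2\ind_{\{|Z_{j,k}|>2\}}\big]\leq4n^{-2}\,\E\,n^{|Z_{j,k}|}\leq8/n .
\end{equation}

\subsubsection{Proof of Theorem \ref{th:upper}}

\noindent\underline{Bound for one coefficient}. Fix $j_0\leq j\leq j_1$ and $k$, and drop these indices. The error $d=\hat\beta\ind_{\{|\hat\beta|\geq\hat s\}}-\beta$ equals $wZ$ if the coefficient is kept, and $-\beta$ otherwise. Consider the event
$$
G=\big\{|Z|\leq2\big\}\cap\big\{\|g\|_\infty\,\big|\bar K-\|\lambda\|_1\big|\leq\delta/2\big\}.
$$
The variable $n\bar K$ is Poisson with mean $n\|\lambda\|_1$, so Chebyshev's inequality and \eqref{eq:tail} give $\PP(G^c)\leq C/n$.

On $G$ we have $v/2\leq\|g\|_\infty\tilde K+\delta\leq C$. Also $\eta\epsilon_j\leq C(2^j\eta)^{1/2}w\leq Cw$ by \eqref{eq:norms}. Hence $4w\leq\hat s\leq Cw$ on $G$. On this event, a kept coefficient satisfies $|d|\leq2w\leq|\beta|$, and a discarded one satisfies $|d|=|\beta|\leq\hat s+2w\leq Cw$. In both cases $d^2\leq C\min(\beta^2,w^2)$. On $G^c$ we use $d^2\leq\beta^2+4w^2+w^2Z^2\ind_{\{|Z|>2\}}$ and \eqref{eq:tail}. Altogether,
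\begin{equation}\label{eq:oracle}
\E\,d^2\leq C\min(\beta^2,w^2)+\frac Cn(\beta^2+w^2).
\end{equation}

\noindent\underline{Summation}. We have $\sum_{j,k}\beta_{j,k}^2\leq C$ and $\sum_{j\leq j_1}2^jw_j^2\leq C2^{j_1(2\nu+1)}\eta\leq C$, so the last term of \eqref{eq:oracle} contributes $O(1/n)$ in total. We bound the scaling coefficients by \eqref{eq:linear}, with $\|\tilde\phi_{j_0,k}\|_2\leq C2^{j_0\nu}$, and the levels above $j_1$ by \eqref{eq:decay}. Parseval's identity then gives
\begin{equation}\label{eq:risk}
\mathcal R(\hat\lambda_n^h,\lambda)\leq
C\bigg(\frac{(\log n)^{2\nu+1}}{n}+\eta^{\frac{2s^*}{2\nu+1}}+\sum_{j\geq0}\sum_k\min(\beta_{j,k}^2,w_j^2)\bigg).
\end{equation}
Define the real number $J$ by $2^{J(2s+2\nu+1)}\eta=1$. We must show that each of the three terms is $O(2^{-2Js})$. This is clear for the first.

For the second, put $a=s-s^*=1/p'-1/2$. The hypotheses say that $2s^*>1$ and $s>(2\nu+1)a$. Hence $2ss^*>(2\nu+1)a$, which rearranges to $s^*/(2\nu+1)>s/(2s+2\nu+1)$.

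For the third, bound the minimum by $w_j^2$ when $j\leq J$, and by $w_j^{2-p'}|\beta_{j,k}|^{p'}$ when $j>J$. By \eqref{eq:decay} and \eqref{eq:norms}, the sum is at most
$$
C\sum_{j\leq J}\eta\,2^{j(2\nu+1)}+C\sum_{j>J}\eta^{1-p'/2}\,2^{-j(p's^*-\nu(2-p'))}.
$$
The first summand increases geometrically, the second decreases geometrically, and both equal $2^{-2Js}$ at $j=J$. This proves the theorem. \qed

\subsubsection{A technical result}

\begin{proposition}\label{prop:mgf}
For large $n$, all $j_0\leq j\leq j_1$ and all $k$, one has $\E\,n^{|Z_{j,k}|}\leq2n$.
\end{proposition}

\begin{proof}
Drop the indices $j,k$, and put $Y_i=\int\tilde\psi\,dN^i$ and $t=\pm\eta/w$. Then $\pm Z\log n=t\sum_i(Y_i-\beta)$. The $Y_i$ are i.i.d.\ and $(1+\eta)^n\leq n$, so it suffices to prove that $\E\,e^{t(Y_1-\beta)}\leq1+\eta$ for both signs.

We have $t^2\sigma^2v=\eta$, so \eqref{eq:norms} gives $\|t\tilde\psi\|_\infty\leq C(2^{j_1}\eta)^{1/2}\leq1$. Apply \eqref{eq:campbell} conditionally on $\tau_1$, together with the inequality $e^x\leq1+x+\frac34x^2$ for $|x|\leq1$. This yields $\E\,e^{t(Y_1-\beta)}\leq\E\,e^X$, where
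$$
X=t(U-\beta)+\tfrac34t^2V,\qquad
U=\int\tilde\psi\,\lambda(\cdot-\tau_1),\qquad
V=\int\tilde\psi^2\,\lambda(\cdot-\tau_1).
$$
Since $\E U=\beta$ and $\E V=\int\tilde\psi^2\,(g\star\lambda)\leq\sigma^2v$, we have $\E X\leq\frac34\eta$.

Every translate of $\tilde\psi$ has its frequencies in $\Omega_j$, so it is orthogonal to the constants and to the wavelets of level less than $j-2$. By the Cauchy--Schwarz inequality and \eqref{eq:decay}, $|U|\leq C\sigma2^{-js^*}$, and the same bound holds for $|\beta|=|\E U|$. Moreover $0\leq V\leq\|\lambda\|_\infty\sigma^2$. Thus $|X|\leq C(2^{-j_0s^*}\sqrt\eta+\eta)\leq\frac12\sqrt\eta$ for large $n$, and $\E\,e^X\leq1+\E X+\E X^2\leq1+\eta$.
\end{proof}

\section{Lower bound on the minimax risk}\label{sec:lower}

\subsection{Main result}

\begin{theo}\label{th:lower}
Let Assumption~\ref{ass:g} hold, and let $1\leq p,q\leq\infty$, $A>0$ and $s\geq\nu$. There is $C_0>0$ such that, for every $n\geq1$,
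$$
\inf_{\hat\lambda_n}\ \sup_{\lambda\in B^s_{p,q}(A)\cap\Lambda_0}\mathcal R(\hat\lambda_n,\lambda)\geq C_0\,n^{-\frac{2s}{2s+2\nu+1}} .
$$
\end{theo}

This contains Theorem~4.1 of \cite{BGKM}, which assumes $s>2\nu+1$, a decay condition on $g$, and $n$ large. Only the upper bound on $|\gamma_\ell|$ will be used.

\subsection{Definitions and notations}

The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies \cite[Section 2.4]{Tsybakov}
\begin{equation}\label{eq:lecam}
1-\int\min(dP^{\otimes n},dQ^{\otimes n})\leq H(P^{\otimes n},Q^{\otimes n})\leq\sqrt n\,H(P,Q).
\end{equation}

Put $\rho=A/2$, and consider intensities $\rho(1+f)$ with $\int f=0$ and $\|f\|_\infty\leq1/2$. Translation preserves the total mass $\rho$. The number $K$ of points of a trajectory is therefore Poisson with mean $\rho$, whatever $f$ is, and is independent of the shift $\tau$. Given $K=r$, the points, listed in random order, have the density
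\begin{equation}\label{eq:density}
\pi_{f,r}(x_1,\dots,x_r)=\E\prod_{i=1}^r\big(1+f(x_i-\tau)\big)\ \geq\ 2^{-r}
\end{equation}
on $\T^r$. Let $P_f$ be the law of this random list. The observations are a function of a sample from $P_f^{\otimes n}$.

For an integer $D\geq0$ and a constant $0<c\leq\min(1,1/(2c_\psi))$, both chosen later, define
$$
\xi=c\,2^{-D(s+1/2)},\qquad
f_\omega=\xi\sum_{k=0}^{2^D-1}\omega_k\psi_{D,k},\qquad
\lambda_\omega=\rho(1+f_\omega),\qquad\omega\in\{0,1\}^{2^D}.
$$
Then $\int f_\omega=0$, and $\|f_\omega\|_\infty\leq\frac122^{-Ds}$ by \eqref{eq:meyer}. The left side of \eqref{eq:besov} is at most $\rho(1+c)\leq A$ for $\lambda_\omega$. Hence $\lambda_\omega\in B^s_{p,q}(A)\cap\Lambda_0$.

\subsection{Reduction by Assouad's cube technique}

The following is Assouad's lemma \cite{Assouad,Tsybakov} in the form we need.

\begin{lemma}\label{lem:assouad}
Suppose that $\sqrt n\,H(P_{f_\omega},P_{f_{\omega'}})\leq1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator satisfies $\max_\omega\mathcal R(\hat\lambda_n,\lambda_\omega)\geq2^D\rho^2\xi^2/8$.
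\end{lemma}

\begin{proof}
Let $b_k=\int\hat\lambda_n\psi_{D,k}$. By Bessel's inequality, $\mathcal R(\hat\lambda_n,\lambda_\omega)\geq\sum_k\E_\omega|b_k-\rho\xi\omega_k|^2$. Suppose that $\omega$ and $\omega'$ differ only at $k$. Since $|b_k|^2+|b_k-\rho\xi|^2\geq\rho^2\xi^2/2$, inequality \eqref{eq:lecam} gives
$$
\E_\omega|b_k-\rho\xi\omega_k|^2+\E_{\omega'}|b_k-\rho\xi\omega'_k|^2
\geq\frac{\rho^2\xi^2}2\int\min\big(dP_{f_\omega}^{\otimes n},dP_{f_{\omega'}}^{\otimes n}\big)\geq\frac{\rho^2\xi^2}4 .
$$
Average over $\omega$ and sum over $k$.
\end{proof}

\subsection{Upper bound on the Hellinger distance}

\begin{lemma}\label{lem:hellinger}
Let $f_0$ and $f_1$ have integral zero and be bounded in absolute value by $m\leq1/2$. With $h=f_1-f_0$,
$$
H(P_{f_0},P_{f_1})\leq e^{16\rho}\big(\|g\star h\|_2+m\|h\|_2\big).
$$
\end{lemma}

\begin{proof}
Write $\Delta=\|g\star h\|_2+m\|h\|_2$. Replacing the factors in \eqref{eq:density} one at a time gives
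$$
(\pi_{f_1,r}-\pi_{f_0,r})(x)=\sum_{i=1}^r\E\big[h(x_i-\tau)W_i\big],\qquad
W_i=\prod_{l<i}\big(1+f_1(x_l-\tau)\big)\prod_{l>i}\big(1+f_0(x_l-\tau)\big).
$$
Expanding the product shows that $|W_i-1|\leq2^rm$. Therefore
$$
|\pi_{f_1,r}-\pi_{f_0,r}|(x)\leq\sum_{i=1}^r\Big(|g\star h|(x_i)+2^rm\,(g\star|h|)(x_i)\Big).
$$
As $g$ is a probability density, $\|g\star|h|\|_2\leq\|h\|_2$. The triangle inequality in $L^2(\T^r)$ now gives $\|\pi_{f_1,r}-\pi_{f_0,r}\|_2\leq r2^r\Delta\leq4^r\Delta$. Finally, $(\sqrt a-\sqrt b)^2\leq(a-b)^2/a$ and $\pi_{f_0,r}\geq2^{-r}$, so
\[
H^2(P_{f_0},P_{f_1})\leq\sum_{r\geq1}\PP(K=r)\,2^r\,\|\pi_{f_1,r}-\pi_{f_0,r}\|_2^2
\leq\Delta^2\,\E\,32^K=e^{31\rho}\Delta^2.\qedhere
\]
\end{proof}

\subsection{Lower bound on $B^s_{p,q}(A)$}

Let $D$ be the smallest integer such that $2^{D(2s+2\nu+1)}\geq n$. If $\omega$ and $\omega'$ differ only at $k$, then $h=f_{\omega'}-f_\omega=\pm\xi\psi_{D,k}$ has its frequencies in $\Omega_D$. Thus $\|h\|_2=\xi$ and $\|g\star h\|_2\leq3^\nu C_g2^{-D\nu}\xi$. Apply Lemma~\ref{lem:hellinger} with $m=\frac122^{-Ds}$. Since $s\geq\nu$, we have $m\leq2^{-D\nu}$, and so
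$$
H(P_{f_\omega},P_{f_{\omega'}})\leq C_1\,\xi\,2^{-D\nu}\leq\frac{C_1c}{\sqrt n},
\qquad\text{where } C_1=e^{16\rho}(3^\nu C_g+1).
$$
Choose $c=\min\big(1,1/(2c_\psi),1/(2C_1)\big)$, so that Lemma~\ref{lem:assouad} applies. Since $2^D\leq2n^{1/(2s+2\nu+1)}$, every estimator satisfies
$$
\sup_{\lambda\in B^s_{p,q}(A)\cap\Lambda_0}\mathcal R(\hat\lambda_n,\lambda)
\geq\frac{\rho^2c^2}{8}\,2^{-2Ds}
\geq\frac{\rho^2c^2}{2^{2s+3}}\;n^{-\frac{2s}{2s+2\nu+1}} .
$$
This proves Theorem~\ref{th:lower}. \qed

\end{document}
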